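# Ray–Knight theorems for bridges of noncolliding Brownian paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local time of the three-dimensional Bessel bridge, read as a function of height, is the squared norm of a conditioned four-dimensional Brownian bridge. We extend this classical description to $N$ Bessel bridges of duration 1 conditioned never to collide, for every finite $N$. Their total local time is distributed as the sum of the squared norms of $N$ quaternion-valued Brownian bridges of random lengths, weighted by explicit Gram determinants and conditioned to be orthonormal. The longest length is the maximum of the outermost path. The same law is obtained by conditioning a $2N$-dimensional diffusion in which the height plays the role of time, namely Calogero's goldfish system with Feller noise. For noncolliding bridges that cross a strip, complex bridges replace quaternion ones and no weight is needed. The results concern the local time summed over all paths, not the local times of individual paths.

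## I. INTRODUCTION

The Ray–Knight theorems [1–3] exchange the roles of space and time for Brownian motion (BM). They say that the time spent at height $x$, read as a function of $x$, is itself a diffusion process. The following example is the model for this paper.

Let $r(t)$, $0\le t\le1$, be the three-dimensional Bessel bridge from 0 to 0. Its local time $L$ is defined by $\int_0^1V(r(t))dt=\int_0^\infty V(x)L(x)dx$. Choose a length $h$ according to the measure $dh/h^2$, run a four-dimensional Brownian bridge $b$ from 0 to 0 on $[0,h]$, and condition on $\int|b|^2dx=1$. Then

$$
(L,\ \max r)\overset{d}{=}(|b|^2,\ h).\tag{1}
$$

This follows from Williams' decomposition [4, 5]. Equivalently, $L$ is an excursion of Feller's diffusion $d\ell=2\sqrt\ell\,dW$ conditioned to have integral 1 [5–7]. Identity (1) is one source of the relation between $\max r$ and Riemann's zeta function [8].

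Now consider $N$ such bridges $0<r_1(t)<\dots<r_N(t)$ conditioned never to collide. Kobayashi, Izumi and Katori [9] and Schehr *et al.* [10] found the law of the maximum $H_N=\max_t r_N(t)$ (see also [11]):

$$
\mathbf P(H_N<h)=c_Nh^{-N(2N+1)}\sum_{1\le n_1<\dots<n_N}\Delta^{\rm C}(\mathbf n)^2e^{-\pi^2|\mathbf n|^2/(2h^2)}.\tag{2}
$$

Here $\Delta^{\rm C}(\mathbf n)=\prod_jn_j\prod_{j<k}(n_k^2-n_j^2)$, and $c_N$ is a constant. In [9] this sum was rewritten as a bidirectional Wronskian of Jacobi's theta function. That paper asks what these expressions mean, and whether there is a duality between noncolliding paths and their extreme values.

Much has since been learned about $H_N$, including its relation to Yang–Mills theory, its Tracy–Widom limit, and the time at which it is attained [12–14]. Less is known about how the paths occupy space. Tracy and Widom computed mean areas [15], and large deviations of occupation fractions were studied in [16]. Laplace transforms of additive functionals have determinantal expressions [17], and Quastel and Rodriguez recently connected their Airy limits with the Kadomtsev–Petviashvili equation [18]. Such formulas do not provide a construction like (1). Lupu's isomorphisms [19] are of another kind, since there Dyson's model plays the part of the Gaussian field. We know of no previous Ray–Knight theorem for $N\ge2$ noncolliding bridges.

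The difficulty is that the noncolliding condition couples the paths at equal times. The excursions above a given height therefore interact, and the branching property behind (1) is lost.

We show that (1) nevertheless has an exact extension. Let $b_1,\dots,b_N$ be independent Brownian bridges with values in the quaternions $\mathbb H\simeq\mathbb R^4$ and with lengths $h_1<\dots<h_N$, each extended by zero. Give them the weight

$$
\prod_{k=1}^{N-1}D_k^2\ \prod_{k=1}^N\frac{dh_k}{h_k^2},\qquad D_k=\det_{k<i,j\le N}\left[\int_{h_k}^\infty b_i\overline{b_j}\,dx\right],\tag{3}
$$

and condition them to be orthonormal, $\int b_i\overline{b_j}\,dx=\delta_{ij}$. Let $L$ be the sum of the local times of $r_1,\dots,r_N$. Our main result (Theorem 7) is

$$
(L,\ H_N)\overset{d}{=}\Big(\sum_{k=1}^N|b_k|^2,\ h_N\Big).\tag{4}
$$

Thus noncollision in time becomes orthogonality in space. Identity (4) describes jointly the maximum, the total area, and the total time spent in any set of heights.

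The second form of (1) extends as well. The dual particle system is

$$
d\mu_k=\ell_k\,dx,\qquad d\ell_k=2\sqrt{\ell_k}\,dW_k+\sum_{j\ne k}\frac{2\ell_j\ell_k}{\mu_k-\mu_j}\,dx,\qquad1\le k\le N,\tag{5}
$$

where the $W_k$ are independent BMs. Without noise this is Calogero's goldfish equation [20]. Start (5) near the origin and condition all particles to come to rest near $\mu_k=1$. In the limit, $\sum_k\ell_k$ has the law of $L$ (Theorem 9).

The paper is organized as follows. Section II defines the models. In Sec. III we show that the generator of (5) belongs to a representation of the current algebra of $\mathfrak{sl}_2$, and use this to solve its backward equation. The Ray–Knight theorems are proved in Sec. IV, together with a simpler one for paths crossing a strip (Theorem 10). Concluding remarks are in Sec. V, and two technical proofs are in the Appendices.

## II. MODELS

We write $\langle\cdot\rangle$ for expectation, $\mathbf 1=(1,\dots,1)$, and $\Delta(\mathbf a)=\prod_{j<k}(a_k-a_j)$. Constants may depend on $N$.

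### A. Total local time of noncolliding Bessel bridges

Take $N$ standard Brownian bridges of duration 1 from $\mathbf x$ to $\mathbf y$, conditioned to stay positive and ordered. As in [9], the $N$-noncolliding Bessel bridges are their limit as $\mathbf x,\mathbf y\to\mathbf 0$. The total local time is defined by

$$
\sum_{k=1}^N\int_0^1V(r_k(t))\,dt=\int_0^\infty V(x)L(x)\,dx.
$$

Statements about the law of $L$ refer to the random measure $L(x)dx$, with the vague topology.

We call $V$ *admissible* if $V=v+V_1$, where $v\ge0$ is a constant and $V_1\ge0$ is smooth with compact support in $(0,\infty)$. Let $p^V(T,y|x)$ be the transition density of BM absorbed at 0 and killed at rate $V$. Put

$$
f_V(T)=\tfrac12\partial_x\partial_yp^V(T,y|x)\big|_{x=y=0},\qquad\Phi_V(\mathbf T)=\Delta(\partial_{\mathbf T})^2\prod_{k=1}^Nf_V(T_k).\tag{6}
$$

Then $f_0(T)=(2\pi T^3)^{-1/2}$, $0\le f_V\le e^{-vT}f_0$, and $\Phi_V=e^{-v\sum T_k}\Phi_{V_1}$. By the spectral theorem, $f_V$ is the Laplace transform of a positive measure on $[0,\infty)$. Hence

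$$
|f_V^{(j)}(T)|\le C_jT^{-j}f_V(T/2).\tag{7}
$$

### B. Orthonormal quaternion Brownian bridges

Let $\mathcal H_n$ be the space of $n\times n$ quaternion Hermitian matrices, of real dimension $n(2n-1)$. Such a matrix is diagonalized by ${\rm Sp}(n)$, and its determinant means the product of its $n$ real eigenvalues $\mu_k$. By Weyl's formula, Lebesgue measure on $\mathcal H_n$ has radial part ${\rm const}\cdot\Delta(\mu)^4d\mu$ [21].

For $0<h_1<\dots<h_N$, let $\mathbb W_{\mathbf h}$ be the law of the column vector $\mathbf b=(b_1,\dots,b_N)$ of independent bridges. The four real components of $b_k$ are independent standard Brownian bridges from 0 to 0 on $[0,h_k]$, extended by zero. Define

$$
A(x)=\int_0^x\mathbf b(y)\mathbf b(y)^*dy\in\mathcal H_N.
$$

The next lemma, proved in Appendix A, gives a meaning to conditioning on the Gram matrix $A(\infty)$.

**Lemma 1.** *For each $G\in\mathcal H_N$, the weak limit*

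$$
\mathbb W^G_{\mathbf h}=\lim_{\eta\to0}\frac{\mathbb W_{\mathbf h}(\,\cdot\,;|A(\infty)-G|<\eta)}{{\rm vol}\{G':|G'-G|<\eta\}}
$$

*exists as a finite measure on continuous paths. It is carried by $\{A(\infty)=G\}$, it is weakly continuous in $G$, and $\int\mathbb W^G_{\mathbf h}\,dG=\mathbb W_{\mathbf h}$. If $G_{11}\ge\delta>0$, its total mass is at most $C_\delta e^{-c_\delta/h_1^2}$. For each $0<x<h_N$, the event $b_N(x)=0$ has measure zero.*

With $I$ the unit matrix, the measure described in the Introduction is

$$
\mathbf M_N(d\mathbf h,d\mathbf b)=\prod_{k=1}^{N-1}D_k^2\ \mathbb W^I_{\mathbf h}(d\mathbf b)\prod_{k=1}^N\frac{dh_k}{h_k^2},\qquad0<h_1<\dots<h_N.\tag{8}
$$

### C. The goldfish diffusion

The generator of (5) is $\mathcal G=X-2J^-$, where

$$
X=\sum_k\ell_k\partial_{\mu_k}+\sum_{j\ne k}\frac{2\ell_j\ell_k}{\mu_k-\mu_j}\partial_{\ell_k},\qquad J^-=-\sum_k\ell_k\partial_{\ell_k}^2.
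$$

Put $S=\sum_k\ell_k$ and introduce the polynomials

$$
P(z)=\prod_k(z-\mu_k)=z^N+\sum_{i<N}P_iz^i,\qquad Q(z)=P(z)\sum_k\frac{\ell_k}{z-\mu_k}=\sum_{i<N}Q_iz^i.
$$

Clearly $XP=-Q$. Partial fractions give $X(Q/P)=(Q/P)^2$, so $XQ=0$. Since $Q$ is linear in $\ell$, we obtain

$$
X=-\sum_iQ_i\partial_{P_i},\qquad J^-=-\sum_{i,j}B_{ij}\partial_{Q_i}\partial_{Q_j},\qquad\sum_{i,j}B_{ij}z^iw^j=\frac{P(z)Q(w)-Q(z)P(w)}{z-w}.\tag{9}
$$

Thus $\mathcal G$ preserves the polynomial ring $\mathcal R=\mathbb R[P_i,Q_i]$. Up to sign, the resultant of $P$ and $Q$ is

$$
R=R_N=\Delta(\mu)^2\prod_k\ell_k.
$$

It is an irreducible element of $\mathcal R$, and $XR=0$. The points with some $\ell_k=0$ are Zariski dense in its zero set. Hence an element of $\mathcal R$ that vanishes at those points is divisible by $R$.

Equation (5) has a unique solution as long as $R>0$. The sum $S$ is Feller's diffusion, and the $Q_i$ are local martingales with brackets $4B_{ij}dx$. On finite intervals $S$, $\mu$ and these brackets stay bounded. Therefore $(P,Q)$ has a limit when $R$ reaches zero.

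At that level $Q/P$ has fewer poles. We take its poles and residues as the new moving particles $(\mu_k,\ell_k)$, and *freeze* the remaining roots of $P$, with $\ell_k=0$. Frozen particles exert no force. Repeating the construction gives a continuous process $(P,Q)$ with generator $\mathcal G$. Since $S$ hits zero, all particles come to rest, at positions $\mu_k(\infty)$.

## III. EXACT RESULTS FOR THE GOLDFISH GENERATOR

### A. The Wronskian and the Riccati equation

The Wronskian form of (2) persists for every admissible potential.

**Lemma 2.** *For admissible $V$,*

$$
\big\langle e^{-\int VL\,dx}\big\rangle=\frac{\Phi_V(\mathbf 1)}{\Phi_0(\mathbf 1)},\qquad\Phi_V(\mathbf 1)=N!\det_{1\le j,k\le N}\big[f_V^{(j+k-2)}(1)\big].\tag{10}
$$

*Proof.* The second equality follows by expanding the two Vandermonde determinants in (6). It gives $\Phi_0(\mathbf 1)>0$, because $f_0$ is the Laplace transform of a positive density.

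By the Karlin–McGregor formula [22], the expectation is the limit of $\det[p^V(1,y_j|x_k)]/\det[p^0(1,y_j|x_k)]$. The extension of $p^V$ that is odd in $x$ and in $y$ is smooth. So the numerator, divided by $\Delta^{\rm C}(\mathbf x)\Delta^{\rm C}(\mathbf y)$, tends to a $V$-independent multiple of $\det[\partial_y^{2j-1}\partial_x^{2k-1}p^V]_{x=y=0}$. Near the origin both $\partial_x^2$ and $\partial_y^2$ act as $2(\partial_T+v)$. Row and column operations remove $v$. ∎

Suppose now that $v>0$. For $|\lambda|<v$, let $\varphi(x,\lambda)$ be the solution of $\frac12\varphi''=(V-\lambda)\varphi$ that decays at infinity and has $\varphi(0,\lambda)=1$. The function $m=\varphi'/(2\varphi)$ is analytic near $\lambda=0$ and independent of $x$ for large $x$. It satisfies

$$
\partial_xm+2m^2+\lambda-V=0,\qquad\sup_xm(x,0)<0.\tag{11}
$$

By the Feynman–Kac formula, $\varphi(x,\lambda)=\frac12\int e^{\lambda T}\partial_yp^V(T,0|x)\,dT$. Subtract the value at $\lambda=0$, divide by $x$, and let $x\to0$. Dominated convergence gives

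$$
m(0,\lambda)-m(0,0)=\frac12\int_0^\infty(e^{\lambda T}-1)f_V(T)\,dT.\tag{12}
$$

### B. Current algebra

Put $J_k^+=\ell_k$, $J_k^0=2\ell_k\partial_{\ell_k}$, $J_k^-=-\ell_k\partial_{\ell_k}^2$, and $J^a=\sum_kJ^a_k$. These operators obey the $\mathfrak{sl}_2$ relations $[J^0,J^\pm]=\pm2J^\pm$ and $[J^+,J^-]=J^0$. We have $J^+=S$ and

$$
X=\sum_kJ_k^+\partial_{\mu_k}+\sum_{j<k}\frac{J_j^+J_k^0-J_j^0J_k^+}{\mu_k-\mu_j}.\tag{13}
$$

Operators of this shape are familiar from spin Calogero models [23].

**Lemma 3.** *There is a representation $J^a\otimes q\mapsto J^a[q]$ of $\mathfrak{sl}_2\otimes\mathbb R[s]$ with $J^a[1]=J^a$ and $J^+[s]=X$. If $g$ depends only on $\mu$, then*

$$
J^0[q]g=0,\qquad J^+[q]g=\sum_k\ell_k\,q(\partial_{\mu_k})g.\tag{14}
$$

*Proof.* Let $\mathfrak n=\mathbb RJ^-\oplus(\mathfrak{sl}_2\otimes s\mathbb R[s])$. This is the positive part of the affine algebra $A_1^{(1)}$. By Theorems 7.4 and 9.11 of [24], it is generated by $e_1=J^-\otimes1$ and $e_0=J^+\otimes s$, with defining relations $({\rm ad}\,e_1)^3e_0=({\rm ad}\,e_0)^3e_1=0$.

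Each term of (13) is the highest vector of a three-dimensional module for the adjoint action of the $J^a$. Therefore

$$
[J^+,X]=0,\qquad[J^0,X]=2X,\qquad({\rm ad}\,J^-)^3X=0.
$$

By (9), $XB_{ij}=0$, $[X,\partial_{Q_i}]=\partial_{P_i}$ and $[X,\partial_{P_i}]=0$. Hence $({\rm ad}\,X)^3J^-=0$, and we have a representation of $\mathfrak n$. The operators $J^0$ and $J^+$ have the correct commutators with each other and with the two generators. The Jacobi identity extends this to all of $\mathfrak n$, first for $J^0$ and then for $J^+$.

The operator $J^+[q]$ raises the degree in $\ell$ by one, and $J^-$ kills functions of degree at most one. So $J^0[q]g=[J^+[q],J^-]g=0$. Next,

$$
J^0[s]=[X,J^-]=\sum_kJ_k^0\partial_{\mu_k}+2\sum_{j<k}\frac{J_j^-J_k^+-J_j^+J_k^-}{\mu_k-\mu_j}.\tag{15}
$$

The second sum kills functions that are linear in $\ell$. The rest of (14) follows by induction from $2J^+[s^{n+1}]g=J^0[s]J^+[s^n]g$. ∎

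Every $J^a[q]$ is a combination of iterated commutators of $J^\pm$ and $X$. It is therefore a differential operator in $(P,Q)$ with polynomial coefficients.

### C. Solution of the backward equation

For distinct $\lambda_1,\dots,\lambda_N$, let $F_{\mathbf 0}=\sum_{\sigma}\exp\sum_k\lambda_{\sigma(k)}\mu_k$, the sum being over all permutations. By (14), $J^+[q]F_{\mathbf 0}=0$ if $q$ vanishes at every $\lambda_i$. The operators $J^+[q]$ commute. So the formal series

$$
F(\lambda,\mathbf m)=\exp(J^+[q])F_{\mathbf 0}=\sum_{\alpha\in\mathbb N_0^N}\mathbf m^\alpha F_\alpha(\lambda),\qquad m_i=q(\lambda_i),\tag{16}
$$

depends on $q$ only through $\mathbf m$. It is symmetric in the pairs $(\lambda_i,m_i)$, and $F_\alpha$ has degree $|\alpha|$ in $\ell$.

Conjugation by $\exp(J^+[q])$ sends $J^0[\tilde q]$ to $J^0[\tilde q]+2J^+[q\tilde q]$, and $J^-$ to $J^--J^0[q]-J^+[q^2]$. With (14) this gives

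$$
J^+[\tilde q]F=\sum_i\tilde q(\lambda_i)\partial_{m_i}F,\qquad J^0[\tilde q]F=2\sum_i\tilde q(\lambda_i)m_i\partial_{m_i}F,\qquad J^-F=-\sum_im_i^2\partial_{m_i}F.\tag{17}
$$

On $\ell_k=0$, the operators $J^\pm$ and $X$ reduce to those of the other $N-1$ particles. Therefore

$$
F\big|_{\ell_k=0}=\sum_je^{\lambda_j\mu_k}F^{(N-1)}\big((\lambda_i,m_i)_{i\ne j}\big).\tag{18}
$$

For $N=1$ we have $F=e^{\lambda\mu+m\ell}$. For $N=2$ we may take $q=\beta_0+\beta_1s$. Then $\exp(J^+[q])$ multiplies by $e^{\beta_0S}$ and replaces $P$ by $P-\beta_1Q$. Writing $a_{12}=a_1-a_2$, we find

$$
F=2e^{\{(\lambda_1+\lambda_2)(\mu_1+\mu_2)+(m_1+m_2)S\}/2}\cosh\tfrac12\sqrt{\lambda_{12}^2\mu_{12}^2+2\lambda_{12}m_{12}\mu_{12}\ell_{12}+m_{12}^2S^2}.\tag{19}
$$

**Proposition 4.**

(a) *Each $F_\alpha$ is entire in $\lambda$. Its Taylor coefficients of order $d$ belong to $\mathcal R$ and are homogeneous of degree $d$ in $\mu$.*

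(b) *If every $\alpha_i\ge1$, these coefficients are divisible by $R$.*

(c) *For some constant $c$, $F_{\mathbf 1}=c\,\Delta(\lambda)^2R+{}$ terms of higher order in $\lambda$.*

*Proof.* Taking for $q$ the Lagrange interpolation polynomial shows that $\Delta(\lambda)^{|\alpha|}F_\alpha$ is entire in $(\lambda,P)$ and polynomial in $Q$. Appendix B shows that $F_\alpha$ has no poles. The homogeneity holds because $J^+[s^n]$ has degree $-n$ in $\mu$. This proves (a).

Every term on the right of (18) omits one of the variables $m_j$. So if all $\alpha_i\ge1$, then $F_\alpha$ vanishes on each $\ell_k=0$. This proves (b).

For (c) we may assume $N\ge2$. The function $F_{(1,1,0,\dots,0)}$ is quadratic in $\ell$, so it is determined by its restrictions to two nonzero $\ell_k$. By (18), each restriction is a multiple of the coefficient of $m_1m_2$ in (19). At $\lambda_1=\lambda_2$, (19) is a multiple of $e^{m_1S}+e^{m_2S}$, and that coefficient is zero.

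Let $q_j(s)=\prod_{i\ne j}(s-\lambda_i)/(\lambda_j-\lambda_i)$. By (17),

$$
F_{\mathbf 1}=\prod_{j\ge3}J^+[q_j]\ F_{(1,1,0,\dots,0)}.
$$

For $j\ge3$, $q_j$ is regular at generic points of $\lambda_1=\lambda_2$. Hence $F_{\mathbf 1}$ vanishes on that hyperplane. Being symmetric in $\lambda$, it is divisible by $\Delta(\lambda)^2$. The coefficient of $\Delta(\lambda)^2$ is divisible by $R$ and has the same degrees as $R$, so it is a constant multiple of $R$. ∎

Assign weight 1 to each $\ell_k$ and weight 2 to each $\mu_k$. Then $R$ has weight $N(2N-1)$. By a *test polynomial* we mean a symmetric polynomial $\chi(\mathbf T)$ divisible by $(T_1\cdots T_N)^{2N^2}$.

**Proposition 5.** *Let $V$ be admissible with $v>0$, and let $\chi$ be a test polynomial. There is a function $u(x)=e^{m(x,0)S}\tilde u(x)$ such that*

$$
(\partial_x+\mathcal G-V(x)S)u=0,\tag{20}
$$

*and $u=\chi(\mu)$ at $\ell=\mathbf 0$. Here $\tilde u(x)\in\mathcal R$ has bounded degree, and its coefficients are smooth and bounded in $x$. Moreover, $\tilde u(x)=\kappa(x)R+{}$ terms of higher weight, with*

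$$
\kappa(0)=c'\int_{(0,\infty)^N}\chi(\mathbf T)\Phi_V(\mathbf T)\,d\mathbf T,\qquad c'=\frac c{2^NN!}.\tag{21}
$$

*Proof.* Define

$$
u(x)=\frac1{N!}\chi(\partial_\lambda)\Big[F\big(\lambda,m(x,\lambda_1),\dots,m(x,\lambda_N)\big)\Big]_{\lambda=0}.
$$

Adding a constant $\beta$ to every $m_i$ multiplies $F$ by $e^{\beta S}$. So $\tilde u$ is given by the same formula with $\tilde m_i=m(x,\lambda_i)-m(x,0)$. Since $\tilde m_i=O(\lambda_i)$, only finitely many $\alpha$ contribute, and $\tilde u(x)\in\mathcal R$.

By (17),

$$
(\mathcal G-VS)F=\sum_i(2m_i^2+\lambda_i-V)\partial_{m_i}F.
$$

Together with (11) this gives (20). At $\ell=\mathbf 0$ only $F_{\mathbf 0}$ survives, and it gives $\chi(\mu)$.

We now look for the terms of lowest weight. If some $\alpha_j=0$, then $\tilde{\mathbf m}^\alpha$ does not depend on $\lambda_j$. The factor $\partial_{\lambda_j}^{2N^2}$ then kills all Taylor terms of $F_\alpha$ of order below $2N^2$, and the others have weight at least $4N^2$. If every $\alpha_j\ge1$, Proposition 4(b) applies. By Proposition 4(c), the term of lowest weight is therefore $\kappa(x)R$, with

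$$
\kappa(x)=\frac c{N!}\chi(\partial_\lambda)\Big[\Delta(\lambda)^2\prod_i\tilde m_i\Big]_{\lambda=0}.
$$

By (12), $\kappa(0)=c'\int\{\Delta(\partial_{\mathbf T})^2\chi\}\prod_kf_V(T_k)\,d\mathbf T$. Integration by parts gives (21). There are no boundary terms, by (7) and the order of vanishing of $\chi$. ∎

## IV. RAY–KNIGHT THEOREMS

### A. Representation by orthonormal bridges

Let $\psi(x)$ be a standard BM in $\mathbb H^n$ and let $dA=\psi\psi^*dx$. Kill the pair $(A,\psi)$ at rate $V(x)|\psi|^2$. We write $\mathsf U_{x,y}$ for the evolution of its densities from level $x$ to level $y$.

For fixed Brownian increments, the map from the initial to the final state preserves volume and has a polynomial inverse. Averaging over the increments shows that $\mathsf U_{x,y}$ preserves Schwartz functions. It also preserves invariance under $(A,\psi)\mapsto(UAU^*,U\psi)$, $U\in{\rm Sp}(n)$.

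Let $\mu_k$ be the eigenvalues of $A$, let $\psi_k$ be the components of $\psi$ in an orthonormal eigenbasis, and put $\ell_k=|\psi_k|^2$. The coefficients of $P$ and $Q$ are then polynomials in $(A,\psi)$. When $n<N$ we add $N-n$ frozen particles, whose positions are parameters. Define

$$
(p,u)_n=\int\frac{p\,u}{R_n}\,dA\,d\psi,\qquad(\mathsf Zp)(T;A',\psi')=\det(T-A')^2\,p(T\oplus A',\,0\oplus\psi'),
$$

where $(A',\psi')\in\mathcal H_{n-1}\times\mathbb H^{n-1}$ and $(p,u)_0=pu$. By Weyl's formula, $dA\,d\psi/R_n$ has radial part ${\rm const}\cdot\Delta(\mu)^2d\mu\,d\ell$. So the pairing is finite when $p$ is a Schwartz function and $u$ has polynomial growth.

**Lemma 6.** *Let $p(x)=\mathsf U_{x_0,x}p(x_0)$, where $p(x_0)$ is an invariant Schwartz function. Let $u$ be a smooth function of $(x,P,Q)$ that solves (20) and has, with its derivatives, polynomial growth on $\ell\ge0$. Then*

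$$
\frac d{dx}(p,u)_n=-\gamma_n\int dT\,(\mathsf Zp,u)_{n-1}.\tag{22}
$$

*On the right one more particle is frozen, at $T$, and $\gamma_n>0$ depends only on $n$.*

*Proof.* In a suitable basis $A$ is diagonal and $\psi$ is real. The rank-one perturbation formula then shows that $A\mapsto A+\beta\psi\psi^*$ replaces $P$ by $P-\beta Q$ and fixes $Q$. So this flow acts on functions of $(P,Q)$ by $X$. It preserves $R_n$ and Lebesgue measure, whence $X(u/R_n)=(Xu)/R_n$ as distributions.

On $\mathbb R^4$, with $\ell=|\psi|^2$,

$$
\frac12\nabla^2\frac{g(\ell)}\ell=\frac{2\ell g''(\ell)}\ell-2\pi^2g(0)\delta(\psi).
$$

Apply this to each $\psi_k$ with $A$ fixed, and use (20). We obtain

$$
\Big(\partial_x+\tfrac12\nabla_\psi^2+X-VS\Big)\frac u{R_n}=-2\pi^2\sum_k\frac{u\,\delta(\psi_k)}{\Delta(\mu)^2\prod_{j\ne k}\ell_j}.
$$

Pair this identity with $p$ and apply Weyl's formula. All $k$ contribute equally. If $T=\mu_k$ and $\mu'$ denotes the other eigenvalues, the radial factor is

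$$
\Delta(\mu)^2=\det(T-A')^2\,\frac{\Delta(\mu')^4}{\Delta(\mu')^2}.
$$

Weyl's formula on $\mathcal H_{n-1}$ now gives (22). ∎

**Theorem 7.** *For every $N\ge1$, the measure $\mathbf M_N$ in (8) has finite positive mass. Under its normalization, $(\sum_k|b_k|^2,\ h_N)$ has the same law as the pair $(L,H_N)$ of the $N$-noncolliding Bessel bridges with duration 1.*

*Proof.* Let $V$ be admissible.

*Step 1: iterating the freezing operator.* Let $p_N(x)$ be the density of the killed process $(A,\psi)$ with $n=N$, started from $(0,0)$. When $V=0$, Mehler's formula gives its Fourier transform as

$$
\prod_j(\cosh\omega_jx)^{-2}\exp\Big\{-|\xi_j|^2\,\frac{\tanh\omega_jx}{2\omega_j}\Big\},\qquad\omega_j^2=-2i\lambda_j.
$$

Here the $\lambda_j$ are the eigenvalues of the variable dual to $A$, and the $\xi_j$ are the corresponding components of the variable dual to $\psi$.

For fixed $x>0$, $|\cosh\omega_jx|$ grows faster than any power of $|\lambda_j|$, and ${\rm Re}(\omega_j^{-1}\tanh\omega_jx)\ge{\rm const}/(1+\lambda_j^2)$. So the transform decreases rapidly. Its derivatives are bounded, because all moments are finite. Hence $p_N(x)$ is a Schwartz function. The same holds for admissible $V$: at small $x$ the killing only multiplies the density by $e^{-v\,{\rm tr}A}$, and afterwards we apply $\mathsf U$.

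We claim that

$$
\big(\mathsf Z\mathsf U_{h_{N-1},h_N}\cdots\mathsf Z\mathsf U_{h_1,h_2}\mathsf Z\,p_N(h_1)\big)(\mathbf T)=\prod_k(2\pi h_k)^{-2}\ \mathbb W_{\mathbf h}^{{\rm diag}\,\mathbf T}\Big[w\,e^{-\int V|\mathbf b|^2}\Big],\tag{23}
$$

where

$$
w=\prod_{k<N}\Big(\det_{k<i,j\le N}\big[T_k\delta_{ij}-A_{ij}(h_k)\big]\Big)^2.
$$

To see this, stop the $k$th coordinate of the BM at level $h_k$, and from then on stop updating the $k$th row and column of $A$. By the Markov property, the joint density of the final matrix and the stopped coordinates, with the weights included, is obtained by successive applications of $\mathsf U$. It is a Schwartz function.

The operators $\mathsf Z$ evaluate this density at the matrix ${\rm diag}\,\mathbf T$, with all stopped coordinates zero. The latter condition produces the bridges and the factors $(2\pi h_k)^{-2}$. The continuity in Lemma 1 then identifies the value at ${\rm diag}\,\mathbf T$. This proves (23).

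Define

$$
\rho_V(\mathbf T)=\int_{0<h_1<\dots<h_N}\mathbb W_{\mathbf h}^{{\rm diag}\,\mathbf T}\Big[w\,e^{-\int V|\mathbf b|^2}\Big]\prod_k\frac{dh_k}{h_k^2}.
$$

The weight $w$ is bounded when $\mathbf T$ is bounded. By Lemma 1 and dominated convergence, $\rho_V$ is finite and continuous on $(0,\infty)^N$. On $\{A(\infty)=I\}$ we have $w=\prod D_k^2$, so

$$
\rho_V(\mathbf 1)=\mathbf M_N\big[e^{-\int V|\mathbf b|^2}\big].\tag{24}
$$

*Step 2: a conservation law.* Fix $0<\varepsilon<y$. Integrate (22) from $\varepsilon$ to $y$, and iterate. This writes $(p_N(\varepsilon),u(\varepsilon))_N$ as the integral of $u(y)$ against a positive measure $\nu^V_{\varepsilon,y}$. The measure is a sum of $N+1$ parts, according to the number of particles frozen between levels $\varepsilon$ and $y$. Its completely frozen part is $\gamma_1\cdots\gamma_N$ times the integral of (23) over $\varepsilon<h_1<\dots<h_N<y$.

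For $V=0$, the function $u(x)=1-\exp\{-\theta S/(1+2\theta(y-x))\}$ solves (20). Letting $\theta\to\infty$ gives

$$
\nu^0_{\varepsilon,y}(S>0)=\big(p_N(\varepsilon),\,1-e^{-S/(2(y-\varepsilon))}\big)_N\longrightarrow0\qquad(y\to\infty).\tag{25}
$$

The choice $u=1$ shows that the total mass of $\nu^0_{\varepsilon,y}$ is positive and independent of $y$. Hence $\rho_0$ is not identically zero, and neither is any $\rho_V$.

Now let $v>0$ and take $u$ from Proposition 5. We have $\nu^V_{\varepsilon,y}\le e^{-v\sum\mu_k}\nu^0_{\varepsilon,y}$, where the sum runs over all $N$ particles. The function $e^{-v\sum\mu_k}u$ is bounded on $\mu,\ell\ge0$. So by (25) only the completely frozen part survives as $y\to\infty$.

*Step 3: the limit $\varepsilon\to0$.* Without killing, $(\mu,\ell)$ at level $\varepsilon$ has the law of $(\varepsilon^2\mu,\varepsilon\ell)$ at level 1. Terms of $\tilde u$ of higher weight than $R$ therefore contribute $O(\varepsilon)$ to the pairing, and $(p_N(\varepsilon),u(\varepsilon))_N\to\kappa(0)$. For $\chi\ge0$ on $(0,\infty)^N$, monotone convergence and (21) give

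$$
\gamma\int\chi\,\rho_V\,d\mathbf T=c'\int\chi\,\Phi_V\,d\mathbf T,\qquad\gamma=(2\pi)^{-2N}\gamma_1\cdots\gamma_N.\tag{26}
$$

By linearity this holds for all test polynomials. Since $\rho_V\not\equiv0$, we have $c'\ne0$.

*Step 4: conclusion.* Symmetrize $\rho_V$, and multiply it and $\Phi_V$ by $(T_1\cdots T_N)^{2N^2}$. The two resulting measures have exponential moments. For $\Phi_V$ this follows from (7), and for $\rho_V$ from (26) with $v/2$ in place of $v$. By (26) their moments are proportional, so the measures are proportional. By continuity,

$$
\gamma\rho_V(\mathbf 1)=c'\Phi_V(\mathbf 1).
$$

Both sides contain the factor $e^{-vN}$, so the identity holds for $v=0$ as well. Since $\Phi_0(\mathbf 1)>0$, it shows that $c'>0$ and that $\mathbf M_N$ has finite positive mass.

By (24) and Lemma 2, the random measures $|\mathbf b|^2dx$ and $L\,dx$ have the same Laplace functional, and hence the same law. The right end of the support of $L\,dx$ is $H_N$. By the last assertion of Lemma 1, that of $|\mathbf b|^2dx$ is $h_N$. ∎

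Theorem 7 gives the theta series in (2) a second meaning: it describes a weighted density of a Gram matrix at the scalar matrices.

**Corollary 8.** *Fix $h_N=1$. There is a constant $C_N>0$ such that, for all $\tau>0$,*

$$
\int_{0<h_1<\dots<h_{N-1}<1}\mathbb W^{\tau I}_{\mathbf h}\Big[\prod_{k<N}D_k^2\Big]\prod_{k<N}\frac{dh_k}{h_k^2}=C_N\sum_{1\le n_1<\dots<n_N}\Delta^{\rm C}(\mathbf n)^2\big\{\pi^2|\mathbf n|^2\tau-N(2N+1)\big\}e^{-\pi^2|\mathbf n|^2\tau/2}.
$$

*Proof.* In (8), rescale all lengths by $h=h_N$. The density of the Gram matrix gives the factor $h^{-2N(2N-1)}$, the determinants give $h^{2N(N-1)}$, and the lengths give $h^{-N-1}dh$. So the density of $H_N$ is proportional to $h^{-N(2N+1)-1}$ times the left side at $\tau=h^{-2}$. Compare this with the derivative of (2). ∎

**Remark 1.** For $N=1$ the left side is the density of $\int_0^1|b|^2dx$. Corollary 8 is then the known identity that is connected in [8] with the functional equation of the zeta function.

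### B. Representation by the goldfish diffusion

**Theorem 9.** *Fix distinct $\mu_k^0\ge0$ and positive $\ell_k^0$. Start the diffusion (5) from $(\varepsilon^2\mu^0,\varepsilon\ell^0)$, and condition it on $\max_k|\mu_k(\infty)-1|<\eta$. Let first $\varepsilon\to0$ and then $\eta\to0$. The measure $\sum_k\ell_k(x)\,dx$ converges in law to $L(x)\,dx$.*

*Proof.* Let $v>0$ and take $u$ from Proposition 5. By Itô's formula in the variables $(P,Q)$, the process $e^{-\int_0^xVS}u(x)$ is a local martingale. It is bounded, because $\int_0^xVS\ge v\sum_k\{\mu_k(x)-\mu_k(0)\}$. Hence

$$
\big\langle e^{-\int VS}\chi(\mu(\infty))\big\rangle=u(0).
$$

Let $R^\varepsilon$ be the initial value of $R$. By Proposition 5, $u(0)/R^\varepsilon\to c'\int\chi\,\Phi_V\,d\mathbf T$, and we have shown that $c'>0$.

Thus the symmetrized measures

$$
\frac{(T_1\cdots T_N)^{2N^2}}{R^\varepsilon}\big\langle e^{-\int VS};\ \mu(\infty)\in d\mathbf T\big\rangle
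$$

converge in all moments. The limit has an exponential moment, so they converge weakly.

Let $\square_\eta$ be the cube $\max_k|T_k-1|<\eta$, with $\eta<1$. Since $\int S\,dx=\sum_k\{\mu_k(\infty)-\mu_k(0)\}$, we can remove the constant $v$ on this cube. We obtain

$$
\lim_{\varepsilon\to0}\big\langle e^{-\int V_1S}\ \big|\ \mu(\infty)\in\square_\eta\big\rangle=\frac{\int_{\square_\eta}\Phi_{V_1}\,d\mathbf T}{\int_{\square_\eta}\Phi_0\,d\mathbf T}.
$$

As $\eta\to0$ this tends to the Laplace functional (10). ∎

### C. Paths crossing a strip

**Theorem 10.** *Fix $h>0$. Consider $N$ Brownian bridges of duration 1, conditioned to stay in $(0,h)$ and never to collide. Let their starting points tend to 0 and their end points to $h$. Their total local time converges in law to $\sum_k|\beta_k|^2$, where $\beta_1,\dots,\beta_N$ are independent complex Brownian bridges from 0 to 0 on $[0,h]$, conditioned to be orthonormal.*

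The real and imaginary parts of $\beta_k$ are standard bridges. The conditioning is defined as in Lemma 1, whose proof applies to complex bridges too.

*Proof.* Let $V\ge0$ be smooth with compact support in $(0,h)$. Let $p^{V,h}$ be the killed transition density with absorption at both walls, and put $g_V(T)=-\frac12\partial_x\partial_yp^{V,h}(T,h|0)$. As in Lemma 2, the Laplace functional converges to

$$
\det\big[g_V^{(j+k-2)}(1)\big]\Big/\det\big[g_0^{(j+k-2)}(1)\big],\tag{27}
$$

provided the denominator is nonzero.

Let $\frac12\phi_\lambda''=(V+\lambda)\phi_\lambda$, with $\phi_\lambda(0)=0$ and $\phi_\lambda'(0)=1$. The formula for the Green function shows that $g_V$ has Laplace transform $1/\phi_\lambda(h)$. The Cameron–Martin formula [25] gives $\langle e^{-\int(V+\lambda)|\beta_k|^2}\rangle=h/\phi_\lambda(h)$.

Consider the Gram matrix of the $\beta_k$, weighted by $e^{-\int V\sum|\beta_k|^2}$. By unitary invariance, its Fourier transform at a Hermitian matrix with eigenvalues $\lambda_j$ is $\prod_jh/\phi_{i\lambda_j}(h)$. Fourier inversion and Weyl's formula give its density at $I$ as

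$$
{\rm const}\int_{\mathbb R^N}\Delta(\lambda)^2\prod_j\frac{e^{i\lambda_j}\,d\lambda_j}{\phi_{i\lambda_j}(h)}={\rm const}'\cdot\det\big[g_V^{(j+k-2)}(1)\big].
$$

For $V=0$ this density is positive. Indeed, the first $N$ sine modes contribute a matrix whose density is positive on the whole open positive cone. The remainder is independent of it, and is smaller than $I/2$ with positive probability. So the denominator of (27) is nonzero, and (27) is the conditional Laplace functional of $\sum_k|\beta_k|^2$. ∎

## V. CONCLUDING REMARKS

We have shown that the total local time of $N$ noncolliding Bessel bridges is produced by a finite dual system that evolves in the height variable. The Wronskian (10) is a constant multiple of the density, under the limiting entrance law, for all dual particles to come to rest at the same point. The maximum $H_N$ is the longest length in the Gaussian representation. We close with three open problems.

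1. Theorem 7 identifies only the sum of the local times and the outermost maximum. It does not assert that $|b_k|^2$ has the law of the local time of $r_k$, or that $h_k$ has the law of $\max r_k$ for $k<N$. An exact description of the individual inner paths, asked for in [9], requires a further idea.

2. Our identities hold in law. For $N=1$ there is a pathwise explanation by cutting the path at its maximum [4]. A corresponding decomposition for $N\ge2$ might explain the determinants $D_k$.

3. We have kept $N$ fixed. In view of [18], it would be interesting to find the limit of the orthonormal frame near its last level as $N\to\infty$.

## APPENDIX A: PROOF OF LEMMA 1

For $\Lambda\in\mathcal H_N$, write $\int\mathbf b^*\Lambda\mathbf b\,dx=\frac12(\mathbf b,K\mathbf b)$ in the Cameron–Martin space of $\mathbb W_{\mathbf h}$. The operator $K$ is self-adjoint and of trace class. Let $\xi$ be a real continuous linear functional of $\mathbf b$, and put $\sigma=(\xi,(1-iK)^{-1}\xi)$. Gaussian integration gives

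$$
\big\langle e^{i\xi}e^{i\int\mathbf b^*\Lambda\mathbf b}\big\rangle=\frac{e^{-\sigma/2}}{\det(1-iK)^{1/2}},\qquad\big\langle\xi^4e^{i\int\mathbf b^*\Lambda\mathbf b}\big\rangle=\frac{3\sigma^2}{\det(1-iK)^{1/2}}.\tag{A1}
$$

Here $|\sigma|\le\langle\xi^2\rangle$, and ${\rm Re}\,\sigma>0$ if $\langle\xi^2\rangle>0$.

Compress $K$ to the paths supported in $[0,h_1]$. This does not increase its singular values. If $\lambda_j$ are the eigenvalues of $\Lambda$, the compression has eigenvalues $2\lambda_jh_1^2/(\pi n)^2$, each four times. Hence

$$
|\det(1-iK)|^{-1/2}\le\prod_{j=1}^N\prod_{n\ge1}\Big(1+\frac{4\lambda_j^2h_1^4}{(\pi n)^4}\Big)^{-1}.\tag{A2}
$$

The right side decreases faster than any power of $h_1^2|\Lambda|$.

By Fourier inversion, the law of $A(\infty)$ weighted by $e^{i\xi}$ has a continuous density. Weighted by $\xi^4$, it has a density at most $C_{\mathbf h}\langle\xi^2\rangle^2$. Take for $\xi$ the increments of the real components of $\mathbf b$. Kolmogorov's criterion shows that the measures in Lemma 1 are tight, uniformly in $G$ and $\eta$. Their characteristic functionals converge to the continuous densities just found. This proves existence, continuity and the disintegration. The limit is carried by $\{A(\infty)=G\}$ because $A(\infty)$ is continuous in $\mathbf b$.

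Let $g(G)$ be the total mass, and put $d=N(2N-1)$. By (A2), $g\le Ch_1^{-2d}$ and $|\nabla g|\le Ch_1^{-2d-2}$. The first bound settles the case $h_1\ge1$. Also $\mathbb W_{\mathbf h}(A_{11}(\infty)\ge\delta/2)\le Ce^{-a/h_1^2}$ for some $a=a(\delta)>0$. Averaging over a ball of radius $\eta\le\delta/2$ about $G$ gives

$$
g(G)\le C\eta\,h_1^{-2d-2}+C\eta^{-d}e^{-a/h_1^2}.
$$

The choice $\eta=\frac\delta2e^{-a/((d+1)h_1^2)}$ proves the stated bound.

Finally, let $\xi=\theta\,{\rm Re}\,b_N(x)$ with $0<x<h_N$. By (A1), (A2) and dominated convergence, $\mathbb W^G_{\mathbf h}[e^{i\xi}]\to0$ as $\theta\to\infty$. So ${\rm Re}\,b_N(x)$ has no atom. ∎

## APPENDIX B: ABSENCE OF POLES IN PROPOSITION 4

Put $F_{[n]}=\sum_{|\alpha|=n}\mathbf m^\alpha F_\alpha$. We use induction on $N$, and for fixed $N$ induction on $n$. The cases $N\le2$ follow from the explicit formulas, and $n=0$ is clear.

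Let $N\ge3$, and suppose that $F_{[n-1]}$ is entire but $F_{[n]}$ is not. By symmetry, $F_{[n]}$ has a pole along $\lambda_1=\lambda_2$. Let $Y$ be its leading polar coefficient. Fix a real point with $\lambda_1=\lambda_2<\lambda_3<\dots<\lambda_N$ at which $Y\ne0$.

For $j\ge3$, the function $\partial_{m_j}F_{[n]}=J^+[q_j]F_{[n-1]}$ is regular at that point. So $Y$ depends on $\mathbf m$ only through $m_1$ and $m_2$. By (17),

$$
J^0[s]Y=2n\lambda_1Y.\tag{B1}
$$

By (18) and the induction on $N$, $Y$ vanishes on each $\ell_k=0$.

From (16) we can write $Y=\sum_{\mathbf a}e^{\mathbf a\cdot\mu}Y_{\mathbf a}$. Here $\mathbf a$ runs over the distinct permutations of $\lambda$, and $Y_{\mathbf a}$ is a polynomial in $\mathbf m$, $\ell$, $\mu$ and the $(\mu_j-\mu_k)^{-1}$. Distinct exponentials are linearly independent over the rational functions. So each term of this sum satisfies (B1) and is divisible by $\ell_1\cdots\ell_N$.

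Choose $\mathbf a$ with $Y_{\mathbf a}\ne0$, and let $Y^*$ be its homogeneous part of highest degree in $\mu$. In (15), the second sum lowers this degree, and so does $\partial_{\mu_k}$ unless it acts on the exponential. Hence (B1) gives

$$
\sum_ka_k\ell_k\partial_{\ell_k}Y^*=n\lambda_1Y^*.
$$

Every monomial $\prod_k\ell_k^{n_k}$ in $Y^*$ has $n_k\ge1$ for all $k$ and $\sum_kn_k=n$. All $a_k\ge\lambda_1$, and at least one inequality is strict because $N\ge3$. Thus $\sum_ka_kn_k>n\lambda_1$, a contradiction. ∎
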